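# Limits of Quantitative Aggregation: How Many Clusters Certify a Grid Walk?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of certifying the discounted value of a fixed policy, at every state, from an aggregated model alone. The certificate may use the spread within each cluster of the rewards and of each individual cluster-to-cluster probability, as in the policy iteration scheme of Abate, Češka and Kwiatkowska. We study the lazy symmetric walk on a periodic two-dimensional grid with $n$ states, horizon $H=1/(1-\gamma)$, and worst-case rewards in $[0,1]$. For tolerances $\theta\le c\log H$, no sound certificate of this kind allows even two states to be merged, although 48 clusters give the exact value. For $C\log H\le\theta\le H$ and large grids, $\Omega(2^{cH/\theta})$ clusters are necessary and $2^{C(H/\theta)\log^4H}$ are sufficient. The limiting error bounds of the original scheme, by contrast, can require all $n$ states up to $\theta=cH$.

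## 1 Introduction

State-space aggregation is a classical way to reduce the cost of dynamic programming. States are grouped into clusters, rewards and transition probabilities are averaged, and the smaller model is solved in place of the original. In verification, the result must also come with a bound on its error. Two requirements on a partition should therefore be kept apart.

*Accuracy* asks that the aggregated value be within $\theta$ of the true one. With rewards in $[0,1]$ and horizon $H$, this needs at most $\lceil H^2/\theta\rceil$ clusters, obtained by grouping states with similar values [10].

*Certification* asks that the abstract model also prove its own accuracy. Abate, Češka and Kwiatkowska [2] store, next to each averaged entry, the largest deviation from it within the cluster. They compute error bounds from these numbers, refine the partition until the bounds meet the tolerance at all states, and test the scheme on a robot moving over a planar grid.

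We ask how much could be gained by using the best error bound and the best partition. We answer this for the noisy dynamics of that robot under its action *stay*, with periodic boundary and worst-case rewards.

**Key Contributions.** For this walk, and for certificates computed from the entrywise data of one partition, we prove the following.

- For an explicit reward, tolerance $\theta\le c\log H$ forces all clusters to be singletons (Theorem 1). On the same reward, the limiting bounds of [2] force singletons up to $\theta=cH$ (Corollary 1).
- For $1\le\theta\le H$ and grids of side at least $H$, some reward requires $c\min\{n,2^{cH/\theta}\}$ clusters (Theorem 2).
- For $C\log H\le\theta\le H$ and every reward, interval value iteration on the data of [2] certifies some partition with $2^{C(H/\theta)\log^4H}$ clusters (Theorem 3).

Thus a size independent of $n$ becomes possible at tolerance $\Theta(\log H)$. For $\theta=H^a$ with $0<a<1$, and large grids, certification costs $2^{H^{1-a+o(1)}}$ clusters, while accuracy costs at most $\lceil H^{2-a}\rceil$.

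**Related Work.** The bounds of [2] adapt those of [1] for transient distributions. Michel and Siegle [8] generalise the latter and show that they are tight in general. Interval value iteration is due to Givan, Leach and Dean [4]. Zacchia Lun et al. [12] optimise the one-step error for a fixed partition.

Intervals are known to lose the correlations between the entries of a row, which game-based abstractions retain [7]. Refinement can worsen abstract value bounds [9]. Closest to our work, Gracia and Lahijanian [5] show that interval abstractions of continuous systems, built from reachable sets, need not converge as the cells shrink. These results concern particular partitions or refinement procedures. Our lower bounds cover all partitions and all sound uses of the entrywise data, and we are not aware of earlier bounds of this kind.

Our proofs use the heat kernel estimates of [6], the hierarchical basis of Yserentant [11], and the penalisation idea behind Ekeland's principle [3].

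## 2 Notations and Problem Setup

**Model.** Let $N\ge8$ be a power of two, $S=\mathbb Z_N^2$ and $n=N^2$. Let $E=\{\pm e_1,\pm e_2\}$ be the four unit directions. Fix $p\in(0,1/4)$ and set
$$P(s,s+e)=p\quad(e\in E),\qquad P(s,s)=1-4p .$$
The first case study in [2] has $p=0.05$. Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. A reward $g:S\to[0,1]$ has value $J=Gg$, where $G=(I-\gamma P)^{-1}$.

We identify functions on $S$ with periodic functions on $\mathbb Z^2$. A site $(x,y)$ is *even* if $x+y$ is even. We write $|z|$ for the $\ell_1$ norm and $\nabla f(s)=\max_{e\in E}|f(s+e)-f(s)|$. Logarithms are in base 2. The constants $c,C>0$ depend only on $p$ and may change between occurrences.

**Aggregation and Certificates.** Given a partition $S_1,\dots,S_m$, write $s\sim s'$ if the two sites share a cluster. Let $\bar g_i$ and $\bar P_{ij}$ be the averages of $g(s)$ and $P(s,S_j)$ over $s\in S_i$. Let $Y_i$ and $Z_{ij}$ be the largest absolute deviations from these averages. The aggregated value is $\bar J=(I-\gamma\bar P)^{-1}\bar g$.

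**Definition 1.** *The* summary *of a partitioned chain consists of the multisets $\{g(s):s\in S_i\}$ and $\{P(s,S_j):s\in S_i\}$, for all $i,j$. A* certificate *maps each summary to intervals $[l_i,u_i]$ such that, in every finite partitioned chain with that summary, $J(s)\in[l_i,u_i]$ for all $s\in S_i$. Its* width *is $\max_i(u_i-l_i)$. A partition is* $\theta$-certifiable *if some certificate has width at most $\theta$ on its summary.*

The summary determines $\bar g,\bar P,Y,Z$, and also the cluster sizes and all entrywise moments. Our upper bound needs only the first four. Call a reward $\rho$ and a probability vector $q$ *admissible* at $i$ if $|\rho-\bar g_i|\le Y_i$ and $|q_j-\bar P_{ij}|\le Z_{ij}$ for all $j$. The *interval certificate* [4] is the solution of
$$u_i=\max_{\rho,q}\,(\rho+\gamma\, q\cdot u),\qquad l_i=\min_{\rho,q}\,(\rho+\gamma\, q\cdot l),\tag{1}$$
over admissible pairs. Both operators are monotone contractions and every concrete row is admissible, so (1) is indeed a certificate.

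**Estimates on the Walk.** Let $k_t$ be the $t$-step kernel on $\mathbb Z^2$, put $\tau=t+1$, and let $G(z)=\sum_t\gamma^tk_t(z)$. We use the standard bounds [6, Theorem 5.1]
$$k_t(z)+\sqrt\tau\,\nabla k_t(z)\le \frac C\tau e^{-|z|^2/(C\tau)},\qquad k_t(z)\ge\frac c\tau\ \text{ for } t\ge C|z|^2.\tag{2}$$

**Lemma 1.**

*(i) If $f\ge0$ has sum at most $a_0+a_1w+a_2w^2$ on every square of side $w\ge1$, then $Gf\le C(a_0\log H+a_1\sqrt H+a_2H)$.*

*(ii) We have $\nabla J\le C\sqrt H$, and all second differences of $J$ have size at most $C\log H$.*

*(iii) If $r\ge0$ on $S$ and $W=Gr\le\theta$, then $r+\nabla W\le C\theta/\log H$.*

*(iv) In the setting of (iii), the mean of $r$ is at most $\theta/H$. If $S$ is tiled by squares $B$ of side $w$, the mean over $B$ of $\max_B\nabla W$ is at most $C(\theta/H)(w^2+\sqrt H)$.*

*Proof.* (i) Cover the plane by squares of side $\lceil\sqrt\tau\rceil$. Then (2) gives $P^tf\le C(a_0/\tau+a_1/\sqrt\tau+a_2)$. Sum with weights $\gamma^t$.

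(ii) By (2), $\|\nabla k_t\|_1\le C/\sqrt\tau$. A second difference of $k_t$ is a convolution of first differences of $k_{\lfloor t/2\rfloor}$ and $k_{\lceil t/2\rceil}$, so its $\ell_1$ norm is at most $C/\tau$. Sum as before.

(iii) Let $T=\lceil H^{1/4}\rceil$. Then $G(z)\ge c\log H$ for $|z|\le T$. For large $H$ this follows by summing the lower bound in (2) over $CT^2\le t\le H$, and for bounded $H$ from $G(z)\ge(\gamma p)^{|z|}$. Hence the mass of $r$ within distance $T$ of any site is at most $C\theta/\log H$. Now write
$$W=\sum_{t<T}\gamma^tP^tr+\gamma^TP^TW .$$
The gradient of the sum is at most $C\sum_\tau\tau^{-3/2}$ times that mass. The gradient of the last term is at most $C\theta/\sqrt T$.

(iv) Since $P$ is doubly stochastic, $\sum_S r=\sum_S W/H\le n\theta/H$. Choose a maximiser $z_B$ in each square, and extend the choice periodically. For every $y$, (2) gives
$$\sum_B\nabla G(z_B-y)\le C\sum_t\gamma^t\tau^{-3/2}(1+\tau/w^2)\le C(1+\sqrt H/w^2).$$
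Multiply by $r(y)$, sum over $y\in S$, and divide by $n/w^2$. □

## 3 Lower Bounds on Certified Aggregations

### 3.1 Exchanges and Rigidity

Two states in one cluster can exchange parts of their rows without changing the summary. A certificate must cover all the chains obtained in this way.

**Lemma 2 (Exchanges).** *For a $\theta$-certifiable partition there is a function $U$, equal to a constant $U_j$ on each $S_j$, such that $W=U-J$ and $r=(I-\gamma P)W$ satisfy $r\ge0$ and $0\le W\le\theta$. Moreover, if $s\sim s'$, then*
$$r(s)\ge g(s')-g(s),\tag{3}$$
$$r(s)\ge\gamma\sum_{j\in K}\big(P(s',S_j)-P(s,S_j)\big)U_j\tag{4}$$
*for every set $K$ of clusters to which $s$ and $s'$ give equal total probability.*

*Proof.* Define an MDP on the clusters. An action at $i$ is a triple $(s,s',K)$ as in the statement, with $s,s'\in S_i$. Its reward is $\max_{S_i}g$. It moves to $j$ with probability $P(s',S_j)$ for $j\in K$, and $P(s,S_j)$ otherwise. Let $U$ be the optimal value. Since $r=U-g-\gamma PU$, the Bellman inequalities give (4) and, with $K=\emptyset$, also (3) and $r\ge0$. Hence $W=Gr\ge0$.

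Take an optimal action $(s_i,s_i',K_i)$ at each $i$, and modify the concrete chain as follows. Exchange the probabilities that $s_i$ and $s_i'$ give to the clusters in $K_i$. Permute the rewards in $S_i$ so that $s_i$ has the largest. Finally, send all probability entering a cluster $S_j$ to $s_j$. The summary is unchanged, and the new value of $s_i$ is $U_i$. So $U_i$ and all $J(s)$, $s\in S_i$, lie in one interval of length at most $\theta$. □

Let $\sigma>0$, and let $d_e$, $e\in E\cup\{0\}$, be numbers at mutual distance at least $4\sigma$, with $d_0=0$. Call $s$ *regular* if $r(s)<p\sigma$ and $|U(s+e)-U(s)-d_e|\le\sigma$ for all $e\in E$.

**Lemma 3 (Rigidity).** *If $s\sim s'$ are both regular, then $s+e\sim s'+e$ for all but at most one $e\in E$.*

*Proof.* As $U(s)=U(s')$, the values of $U$ at sites reached from $\{s,s'\}$ by different elements of $E\cup\{0\}$ differ by at least $2\sigma$. Such sites lie in different clusters.

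Suppose that the conclusion fails for $e$ and $e'$, with $d_{e'}>d_e$. Let $K$ consist of the clusters of $s+e$ and $s'+e'$. The site $s$ gives them probabilities $(p,0)$, and $s'$ gives them $(0,p)$. By (4),
$$r(s)\ge\gamma p\,\big(U(s'+e')-U(s+e)\big)\ge2\gamma p\sigma\ge p\sigma,$$
a contradiction. □

Two equivalent regular sites can therefore both be moved right, or both be moved up, and remain equivalent. Our rewards make long paths of this kind reveal their starting point. We will use that, if $h$ vanishes on odd sites, then
$$(I-\gamma P)h=ah\ \text{ on even sites},\qquad a=1-\gamma+4\gamma p\ge4p.\tag{5}$$

### 3.2 No Reduction Below a Logarithmic Tolerance

**Theorem 1 (No State Can Be Merged).** *For all $N$ and $\gamma$ as in Sect. 2, there is a reward for which a partition with at most 48 clusters gives the exact value, but for $\theta\le c\log H$ the only $\theta$-certifiable partition is the one into singletons.*

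*Proof.* With $0\le x<N$ and congruences modulo $N$, put
$$h_0(x,y)=\cos\big(\tfrac\pi4(x+2y)+\tfrac\pi{16}\big),$$
$$h_1(x,y)=\mathbf 1[x+y\equiv0]\big(1+\mathbf 1[x<N/2]\big)+3\cdot\mathbf 1[x-y\equiv0].$$
For a small constant $\delta\le1/5$, let $J=H/2+(h_0+\delta h_1)/16$ and $g=(I-\gamma P)J$. Then $g\in[1/4,3/4]$ and $J$ takes at most 48 values. Averaging the Bellman equation over the level sets of $J$ shows that they form an exact aggregation.

The eight residues of $x+2y$ modulo 8 give distinct values of $h_0$. Let $\kappa_0$ be their least gap. We have $(I-\gamma P)h_0=\lambda h_0$ with $\lambda=1-\gamma+\gamma p(4-\sqrt2)\ge p$. By (5), $(I-\gamma P)h_1$ equals $ah_1$ on even sites, and it is nonpositive on odd sites. So, for small $\delta$, sites with different pairs $(h_0,h_1)$ have rewards differing by at least a constant.

Take a $\theta$-certifiable partition. By Lemma 1(iii), $r$ and $\nabla W$ are below any prescribed constant once $c$ is small. By (3), $(h_0,h_1)$ is then constant on clusters. For small $\delta$ and $c$, any two sites $s\sim s'$ are regular for $d_e=(h_0(s+e)-h_0(s))/16$ and $\sigma=\kappa_0/64$.

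Let $s=(x,y)\sim s'=(x',y')$. By Lemma 3 we can move both by common steps in $\{e_1,e_2\}$, keeping them equivalent, until the first lies on the line $x+y\equiv0$. The second has the same value of $h_1$, so it lies on this line too. Hence $x+y\equiv x'+y'$. Steps in $\{e_1,-e_2\}$ give $x-y\equiv x'-y'$ in the same way. Thus $s'-s$ is $0$ or $(N/2,N/2)$. In the second case, the two sites would have different values of $h_1$ on reaching the first line. □

As the number of value updates grows, both the bound of [2, Theorem 1] and the matrix bound [2, Eq. (6)] have a limit which, at cluster $i$, is at least
$$HY_i+\gamma\sum_jZ_{ij}\bar J_j .\tag{6}$$

**Corollary 1.** *For the reward in Theorem 1 and every partition with fewer than $n$ clusters, (6) exceeds $cH$ for some $i$.*

*Proof.* Otherwise $Y_i\le c$, so $(h_0,h_1)$ is constant on clusters. Also $Z_{ij}\le8c$, because $\bar J\ge H/4$. Within $S_i$ the numbers $P(s,S_j)$ differ by multiples of $p$, so $Z=0$ for small $c$. Since $h_0$ separates a site and its four neighbours, $s\sim s'$ implies $s+e\sim s'+e$ for all $e$. The last paragraph of the previous proof now gives $s=s'$. □

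*Remark 1.* Add any other actions, with reward zero. Their transition matrices $P'$ satisfy $J-\gamma P'J\ge1/4$, so *stay* is the unique optimal policy. Theorem 1 thus applies to the evaluation of an optimal policy. □

### 3.3 An Exponential Bound at Larger Tolerances

A larger tolerance allows some clusters to mix different rewards. We add a steep smooth slope to keep many sites regular, and labels that identify a path even when some of them are ignored.

**Theorem 2 (Exponential Lower Bound).** *Let $1\le\theta\le H\le N$. There is a reward for which every $\theta$-certifiable partition has at least $c\min\{n,2^{cH/\theta}\}$ clusters.*

*Proof.* Let $\kappa$ be a small constant, chosen last. We may assume $H/\theta\ge\kappa^{-2}$, since otherwise the claim holds after decreasing $c$. Let $L$ be the largest power of two not exceeding $\kappa H/\theta$. Let $Q$ be the least power of two with $Q\ge\max\{\sqrt H,128L\}$, so that $Q\le H\le N$. Put $\Lambda=\min\{N,2^L\}\ge L$.

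*Labels.* A *monotone path* is a sequence $z_0=0,z_1,\dots,z_{L-1}$ with steps in $\{e_1,e_2\}$. We claim that some $\Lambda$-periodic function $h$, zero on odd sites and with values in $2^{-72}\mathbb Z\cap[0,1)$, has the following property.

$(*)$ For all even $s\not\equiv s'\pmod\Lambda$ and every monotone path, $h(s+z_i)\ne h(s'+z_i)$ for at least $L/4$ even indices $i$.

Choose the values on even residues independently and uniformly. Fix $s,s'$, a path, and $L/4$ even indices. Modulo $\Lambda$, the pairs $\{s+z_i,s'+z_i\}$ form a loopless multigraph of maximum degree two, which has at least $L/12$ disjoint edges. All the pairs agree with probability at most $2^{-6L}$. There are at most $\Lambda^42^L2^{L/2}\le2^{11L/2}$ choices, so the claim follows from the union bound.

*Reward.* For a small constant $\beta$, let
$$J_0=\beta H\Big(\sin\frac{2\pi x}Q+2\sin\frac{2\pi y}Q\Big),\qquad J=\frac H2+J_0+\frac h8,\qquad g=(I-\gamma P)J .$$
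As $Q^2\ge H$, we have $|(I-\gamma P)J_0|\le33\beta$. By (5), we can fix $\beta$ so that $g\in[0,1]$ and even sites with different labels have rewards differing by at least $\delta=2^{-74}p$.

Set $\sigma=\pi\beta H/(2Q)$, $d_{\pm e_1}=\pm4\sigma$ and $d_{\pm e_2}=\pm8\sigma$. On the region $D=[0,Q/64)^2+Q\mathbb Z^2$, the increments of $J_0$ are within $\sigma/4$ of $d_e$. With $\mu=\min\{\sqrt H,\theta/\kappa\}$ we have $\sigma\ge c\mu\ge c/\kappa$, where $c$ does not depend on $\kappa$.

*Clean squares.* Take a $\theta$-certifiable partition, and $r,W$ from Lemma 2. Tile $S$ by aligned squares $B$ of side $2L$. By Lemma 1(iv), the mean of $\sum_Br$ is at most $4\kappa L$, and the mean of $\max_B\nabla W$ is at most
$$\min\{\theta,\ C(\theta/H)(L^2+\sqrt H)\}\le C\kappa\mu\le C\kappa\sigma .$$
Here we use the first term of the minimum if $\theta\le\kappa\sqrt H$, and the second otherwise.

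Call $B$ *clean* if $B\subset D$, $\sum_Br\le\delta L/10$ and $\max_B\nabla W\le\sigma/8$. A fraction $2^{-12}$ of the squares lie in $D$. By Markov's inequality, for small $\kappa$ a fraction at least $2^{-13}$ of all squares are clean. Every site of a clean square is regular: its increments are within $\sigma/4+1/8+\sigma/8\le\sigma$ of $d_e$, and $r\le\theta/H+4p\nabla W<p\sigma$.

*Counting.* Call the even sites in the lower left quarters of clean squares *starting sites*. They have density at least $2^{-16}$. Suppose two starting sites satisfy $s\sim s'$ and $s\not\equiv s'\pmod\Lambda$. Monotone paths from them stay in their clean squares, so Lemma 3 gives a path with $s+z_i\sim s'+z_i$ for all $i$. By (3) and $(*)$,
$$\frac{\delta L}4\le\sum_i\big(r(s+z_i)+r(s'+z_i)\big)\le\frac{\delta L}5,$$
which is impossible. So the starting sites of a cluster lie in one residue class, of density $\Lambda^{-2}$. Hence $m\ge2^{-16}\Lambda^2\ge2^{-16}\min\{n,2^{\kappa H/\theta}\}$. □

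## 4 Certified Aggregations with a Near-Optimal Exponent

**Theorem 3 (Upper Bound).** *Let $C\log H\le\theta\le H$. For every $N$ as in Sect. 2 and every reward $g:S\to[0,1]$, there is a partition with $\log m\le C(H/\theta)\log^4H$ on which the interval certificate has width at most $\theta$.*

After rescaling $\theta$, it suffices to obtain width $C\theta$ for $\log H\le\theta\le H$. We may assume that $H$ is large, since otherwise one cluster suffices. Put $\varepsilon=\theta/H$. *Rounding* means rounding down to a multiple of $\varepsilon$.

### 4.1 Partitions with Few Open Directions

Lemma 3 leaves one direction free at each site, and our constructions use this freedom. Call $e$ *open* at $s$ if the sites $s'+e$, $s'\sim s$, do not all lie in one cluster. Let $\omega(s)$ be the oscillation of $g$ on the cluster of $s$.

**Lemma 4.** *Let $V,F$ be functions on $S$ with $F\ge0$. Suppose that $s\bmod4$, $V(s+e)$ and $F(s+e)$ are constant on clusters, for each $e\in E\cup\{0\}$, and that each site has at most two open directions. Put*
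$$\chi(s)=\gamma p\big(|V(s+e)-V(s+e')|+|F(s+e)-F(s+e')|\big)$$
*if two directions $e,e'$ are open, and $\chi(s)=0$ otherwise. If*
$$(I-\gamma P)F\ge|g-(I-\gamma P)V|+2\omega+\chi,\tag{7}$$
*then the interval certificate has width at most $2\max F$.*

*Proof.* Let $s\in S_i$. The residues modulo 4 ensure that different directions lead to different clusters. So $Z_{ij}=0$ except on clusters reached in an open direction, and an admissible row can only redistribute the mass of the open directions among those clusters. With one open direction, this leaves the expectations of $V$ and $F$ unchanged. With two, it moves mass at most $p$ from one direction to the other.

An admissible reward is within $2\omega(s)$ of $g(s)$. Thus (7) makes $V+F$ a supersolution of the first equation in (1), and $V-F$ a subsolution of the second. By monotonicity, $V-F\le l\le u\le V+F$. □

**Records.** We will assign to each site, periodically, a finite set $A(s)\subset\mathbb Z^2$ containing $s$, such that
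$$t\in A(s)\ \Longrightarrow\ A(t)\subset A(s).\tag{8}$$
Each site $t$ also gets a *tag*, which includes $t\bmod4$ and the values of $V,F$ at $t$ and its neighbours. The *record* of $s$ is the set of triples $(t-s,\ A(t)-s,\ \mathrm{tag}(t))$ for $t\in A(s)$. Sites with equal records form a cluster.

If $s+e\in A(s)$, then by (8) the record of $s$ determines that of $s+e$. Hence only directions leaving $A(s)$ can be open.

### 4.2 Small Tolerances: Pinwheels

Let $\log H\le\theta\le\sqrt H$, and let $R$ be the least power of two with $R\ge(H/\theta)\log H$. We obtain width $C\theta$ with $\log m\le CR\log H$. If $N<64R$, singletons suffice, so assume that $64R$ divides $N$.

**Flat Blocks.** A *block* is an aligned $2\times2$ square. Given $s_0$, let $s$ minimise $J(t)+(H/R)|t-s_0|$ over $t\in\mathbb Z^2$. Since $0\le J\le H$, we have $|s-s_0|\le R$. Also $J(t)-J(s)\ge-(H/R)|t-s|$ for all $t$.

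The Bellman equation gives $\sum_e(J(t+e)-J(t))\le1/(\gamma p)$. Together with these lower bounds, an upper bound at $t$ therefore yields one at each neighbour. By induction,
$$|J(t)-J(s)|\le C(1+H/R)\le C\theta/\log H\qquad\text{for }|t-s|\le3 .\tag{9}$$
Call the block containing $s$ *flat*. Estimate (9) covers this block and its neighbouring sites.

**Construction.** Relative to a centre, choose flat blocks $T_1,\dots,T_4$ from the points
$$s_0=(-4R,12R),\quad(-12R,-4R),\quad(4R,-12R),\quad(12R,4R).$$
Draw four straight arms of blocks:

- down from $T_1$ to the row of $T_2$;
- right from $T_2$ to the column of $T_3$;
- up from $T_3$ to the row of $T_4$;
- left from $T_4$ to the column of $T_1$.

Their union is a *pinwheel* with *tips* $T_i$. Each arm ends in the interior of the next one. So every block of the pinwheel, except the tips, has two opposite neighbouring blocks in it.

Place pinwheels, periodically modulo $N$, at the centres $(64Ri,32Rj)$ and $(64Ri+32R,32Rj+16R)$. Each lies within $14R$ of its centre in both coordinates and meets all rows within $10R$ of it. They are therefore disjoint, and the remaining blocks form maximal horizontal runs of length $O(R)$.

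For $s$ in a pinwheel, let $A(s)$ be that pinwheel. For $s$ in a run, let $A(s)$ be the run together with the pinwheels at its two ends. Then (8) holds. Let $K$ be the union of the tips. Outside $K$, at most one direction leaves $A(s)$. On $K$, only the two directions leaving the tip can do so.

**Width.** Let $\psi(s)=\mathbb E_s[\gamma^{\tau_K}]$, where $\tau_K$ is the hitting time of $K$. The function $\eta=(I-\gamma P)\psi$ lies in $[0,1]$ and vanishes outside $K$.

Fix a tip $T$ and $s\in T$. Distinct tips are at least $R$ apart, so (2) gives $\sum_{t\in K\setminus T}G(s-t)\le CH/R^2\le1/2$. Since $G\eta(s)=1$ and $G(z)\le C\log H$, we obtain
$$\frac c{\log H}\le\sum_T\eta=4(1-\gamma)+\gamma p\sum_{t}\big(1-\psi(t)\big),$$
where $t$ runs over the eight neighbours of $T$.

Outside $K$, the function $v=1-\psi\ge0$ satisfies $v=1-\gamma+\gamma Pv$. Hence $v(t)\ge1-\gamma$, and $v(t)\ge\gamma p\,v(t')$ for each neighbour $t'$. Going around the ring of twelve sites surrounding $T$, we conclude that $v\ge c/\log H$ on the whole ring. If $e,e'$ are the directions leaving $T$ at $s$, then
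$$\eta(s)-\gamma p|\psi(s+e)-\psi(s+e')|\ge2\gamma p\min\{v(s+e),v(s+e')\}\ge\frac c{\log H}.\tag{10}$$

Let $V$ be the rounding of $J$, and $F$ the rounding of $C_1\theta(1+\psi)$, for a large constant $C_1$. Add the rounded reward to each tag. All rounding errors in (7), including $\omega$, are $O(\varepsilon)$. They are covered by the constant part of $F$, which contributes $C_1\varepsilon$ on the left. By (9) and (10), the part $C_1\theta\psi$ covers $\chi$ on $K$. Lemma 4 gives width $C\theta$.

**Size.** A record has one of $R^{O(1)}$ shapes and contains $O(R)$ tags of $O(\log H)$ bits each. Thus $\log m\le C(H/\theta)\log^2H$.

### 4.3 Large Tolerances: Dyadic Crosses

Let $4\sqrt H\log^2H\le\theta\le H$. Let $L=2^k$ and $B=2^b$ be the least powers of two with $L\ge\sqrt H$ and $B\ge(H/\theta)\log^2H$. Then $b<k$. If $N<L$, singletons suffice, so assume that $L$ divides $N$. The idea is to record long lines at a coarse resolution and short lines at a fine one.

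**Construction.** Divide the plane into aligned $L\times L$ *tiles*. The *frame* of a tile consists of its two outermost rows and columns on each side. Frame sites have level $k$. Any other site $(x,y)$ has level $\max\{\nu(x),\nu(y)\}<k$, where $\nu(x)$ is the exponent of 2 in the even member of $\{x,x+1\}$.

For $j<k$, let $Q_j(s)$ be the aligned square of side $2^{j+1}$ containing $s$. Its sites of level $j$ lie in its two central rows and columns. Let $Q_k(s)$ be the tile of $s$. Define
$$A(s)=\bigcup_{j\ge\mathrm{level}(s)}\{t\in Q_j(s):\mathrm{level}(t)=j\}.$$
The squares are nested, so (8) holds.

Suppose $s$ has level $j<k$, say $j=\nu(x)$. All its neighbours lie in $Q_j(s)$. Both vertical neighbours and one horizontal neighbour have the same value of $\nu(x)$, so they lie in $A(s)$. A frame site also has three neighbours in its own frame, unless it is a corner of the tile. So two directions can be open only at tile corners.

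**The Function $V$.** For $b\le i\le k$ put $\lambda_i=2^{i-b}$. Let $J_i$ be the bilinear interpolation of the rounded $J$ from the grid $\lambda_i\mathbb Z^2$, so that $J_b$ is the rounded $J$ itself. With $\varphi_{i,z}$ the bilinear hat function of this grid at $z$, the hierarchical expansion [11] reads
$$J_b=J_k+\sum_{i=b}^{k-1}\ \sum_{z\in\lambda_i\mathbb Z^2}c_{i,z}\varphi_{i,z},\qquad c_{i,z}=J_i(z)-J_{i+1}(z).$$
Each $c_{i,z}$ is a multiple of $\varepsilon/4$. By Lemma 1(ii), $|c_{i,z}|\le C\lambda_i^2\log H$.

Let $\mathcal L_j$ be the union of the lines $x\in2^j\mathbb Z$ and $y\in2^j\mathbb Z$. Obtain $V$ by deleting each term $(i,z)$ with $z$ within distance $4\lambda_i$ of $\mathcal L_{i+1}$. Add $t\bmod L$ to the tag of $t$, and add its rounded reward if its level is at most $b$.

**Width.** We bound the right side of (7) by $L$-periodic functions, and apply Lemma 1(i) to each.

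1. *Deleted terms.* The discrete Laplacian of $\varphi_{i,z}$ has size at most $4/\lambda_i$, and vanishes unless $\lambda_i$ divides $x$ or $y$. Let $\Sigma_i$ be the set of sites within $5\lambda_i$ of $\mathcal L_{i+1}$, and let $\Gamma_i$ be its subset where $\lambda_i$ divides $x$ or $y$. Since $\lambda_i^2\le H$, the deleted terms of index $i$ contribute at most
$$f_i=C\log H\,(\lambda_i\mathbf 1_{\Gamma_i}+\mathbf 1_{\Sigma_i})$$
to $|g-(I-\gamma P)V|$. A square of side $w$ is within reach of $O(1+w/2^i)$ lines of $\mathcal L_{i+1}$. Each accounts for $O(w)$ of its sites in $\Gamma_i$ and $O(\lambda_iw)$ in $\Sigma_i$. Therefore
$$Gf_i\le C\lambda_i\log H\,(\sqrt H+H/2^i)\le C(H/B)\log H .$$
The sum over $i$ is at most $C\theta$.

2. *Rounding and unrecorded rewards.* These contribute at most $4\varepsilon+2\cdot\mathbf 1[\mathrm{level}>b]$. Sites of level above $b$ lie within distance 2 of $\mathcal L_{b+1}$. The image under $G$ is thus at most $C(\theta+\sqrt H+H/B)\le C\theta$.

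3. *Corners.* On frames and their neighbours $V=J_k$, and $\nabla J_k\le C\sqrt H$ by Lemma 1(ii). So the part of $\chi$ involving $V$ is at most $C\sqrt H$ times the indicator of the tile corners. The image under $G$ is at most $C\sqrt H(\log H+H/L^2)\le C\theta$.

Let $f$ be the sum of these majorants, let $\iota(x,y)=(-1-x,-1-y)$, and put $F=G(f+f\circ\iota)$. Then $F\le C\theta$, and $F$ is $L$-periodic and invariant under $\iota$. Modulo $L$, the map $\iota$ exchanges the two outside neighbours of any tile corner. The part of $\chi$ involving $F$ therefore vanishes. Thus (7) holds, and the width is at most $C\theta$.

**Size.** The residue $s\bmod L$ determines the shape of the record and all values of $F$ in it. Consider the sites of level $j$ in $Q_j(s)$, together with their neighbours. They lie on $O(1)$ segments of length $O(2^j)$, within distance 3 of $\mathcal L_j$. All retained terms with $i<j$ vanish there. Hence $V$ is determined on these sites by
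$$\sum_{i=\max\{j,b\}}^{k}O(1+2^j/\lambda_i)=O(k+B)=O(B)$$
coefficients and nodal values of $J_k$. For $j\le b$ there are also $O(B)$ rounded rewards. Each of these numbers takes $O(\log H)$ bits. Summing over the levels gives $\log m\le CkB\log H\le C(H/\theta)\log^4H$.

*Proof of Theorem 3.* Sections 4.2 and 4.3 leave the range $\sqrt H\le\theta\le4\sqrt H\log^2H$. There we use the pinwheel partition for tolerance $\sqrt H$. It has $\log m\le C\sqrt H\log^2H\le C(H/\theta)\log^4H$. □

## 5 Conclusions and Future Work

For the lazy grid walk with worst-case rewards, we have determined how far the error bounds of [2] can be improved using the same data. At a small fixed relative tolerance $\theta/H$, their limiting form can force all $n$ states to be kept, while interval value iteration certifies a partition whose size is independent of $n$. No certificate based on entrywise data can bring the dependence on $H/\theta$ below exponential on large grids, or guarantee any reduction below tolerance $c\log H$.

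The partitions in Theorem 3 are built from $J$, so that theorem bounds their size and does not give a faster algorithm. The lower bounds use specially designed rewards, and do not conflict with the reductions observed in [2] for a localised Gaussian reward. They also do not cover methods that retain whole rows, check a Bellman residual on the concrete model, or certify a single initial state. Removing the factor $\log^4H$ from the exponent, and treating policies with drift, remain open.
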